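\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{propo}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\title{Reconstruction of sparse network dynamics\\ from time series of optimal length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interactions in a large dynamical network often have to be inferred from one short time series. Pereira, Roque dos Santos and van Strien showed that Ergodic Basis Pursuit does this exactly from a series of length $O(s^2\ln m)$, where the sparsity $s$ is proportional to the node degree and $m$ is the size of the library. We prove that length $O(s\ln m)$ suffices to reconstruct the whole network, and that length $O(s\ln s\ln m)$ suffices to recover all $s$-sparse vectors at once. Both orders are optimal under our assumptions, and nothing is lost to the dependence between samples. We replace the near product structure of the invariant measure by a one-sided nondegeneracy condition. The first result needs only that correlations decay like $t^{-\beta}$ with $\beta>1$, and it fails for $\beta<1$. The reconstruction is robust against measurement noise, with constants independent of the network size.
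\end{abstract}

\section{Introduction}

Neurons, lasers and chemical oscillators are commonly modelled as dynamical units coupled through a graph. An experiment records the states of the units, and the graph has to be inferred from them. If each equation of motion is expanded in a library of $m$ functions, inference becomes a linear problem. For a large network this problem has many more unknowns than observations. It remains tractable because a node with few neighbours has few nonzero coefficients, say at most $s$.

For independent samples, the cost of exploiting sparsity by $\ell_1$ minimization is well understood. One fixed vector is recovered from $O(s\ln m)$ samples of a bounded orthonormal system \cite{CP}, or of certain anisotropic systems \cite{KG}. All $s$-sparse vectors are recovered from $O(s\ln^2s\ln m)$ samples \cite{HR,BDJR}. For flat orthogonal matrices, Burstein, Iosevich and Krause \cite{BIK} recently lowered this to $O(s\ln s\ln(m/s))$, matching the lower bound of \cite{BLLMR}. Such results apply to dynamics when the system can be restarted from independent states \cite{STW}.

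A single orbit is harder, since all the randomness lies in its initial point. There are guarantees when the library matrix has full column rank \cite{HSTW}, a near-linear bound for a class of circle maps \cite{KKS}, and a quadratic bound for sampling along a Markov chain \cite{CCWG}. For mixing networks, the best result we know is that of Pereira, Roque dos Santos and van Strien \cite[Theorem 6]{PRS}: their \emph{Ergodic Basis Pursuit} (EBP) is exact at length $O(s^2\ln m)$. The length is quadratic because every entry of the empirical Gram matrix is estimated to accuracy $1/s$. One could instead thin the orbit and invoke the independent theory. This costs the time that correlations take to fall to $1/s$, which is a factor $\ln s$ for exponential decay and a power of $s$ for polynomial decay.

Here, we show that neither loss is necessary. EBP reconstructs the network at length $O(s\ln m)$ and recovers all sparse vectors at length $O(s\ln s\ln m)$, under weaker assumptions than those of \cite{PRS}. The main new ingredient is Lemma~\ref{lem:key}. It says that weighted sums of library vectors along an orbit behave like martingales when measured by a suitable convex potential. This lets us use a constant fraction of the samples.

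\section{Dynamics on networks}\label{sec:ass}

We consider the network dynamics
\[
x_i(t+1)=f_i(x_i(t))+\alpha\sum_{j=1}^N A_{ij}\,g_{ij}(x_i(t),x_j(t)),\qquad i\in[N]:=\{1,\dots,N\},
\]
where $A$ is the adjacency matrix. We write it as $x(t+1)=F(x(t))$ on $X=M^N$, where $M$ is a compact interval and $X$ carries the supremum metric. The initial condition is drawn from an invariant probability measure $\mu$. We make four assumptions.

\medskip\noindent\emph{(i) Bounded library.} The library $\varphi=(\varphi_1,\dots,\varphi_m)$, with $m\ge N$, satisfies $|\varphi_l|\le K$ for some $K\ge1$. We denote its Gram matrix in $L^2(\mu)$ by $G$ and put
\[
\|v\|_\mu=\Big\|\sum_lv_l\varphi_l\Big\|_{L^2(\mu)}=\ip{v}{Gv}^{1/2},\qquad v\in\R^m .
\]

\noindent\emph{(ii) Sparse network.} Each $F_i$ equals $\sum_lc_i^l\varphi_l$ for a vector $c_i\in\R^m$ with at most $s$ nonzero entries, where $1\le s\le m$.

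\medskip\noindent\emph{(iii) Mixing.} We use one of the following two conditions.

\emph{(iii-a) Polynomial mixing.} There is a nonincreasing sequence $(\kappa_t)_{t\ge1}$ such that, for all $k,l\in[m]$ and $\phi\in L^1(\mu)$,
\[
|\Cov_\mu(\varphi_k\varphi_l,\phi\circ F^t)|\le\kappa_t\|\phi\|_{L^1(\mu)},
\qquad\text{and}\qquad
\Gamma:=\sum_{i\ge0}(2^i\kappa_{2^i})^{1/2}<\infty .
\]
The series converges if $\kappa_t=O(t^{-\beta})$ with $\beta>1$.

\emph{(iii-b) Exponential mixing.} The map $F$ and the functions $\varphi_l$ are $\Lambda$-Lipschitz with $\Lambda\ge1$, and for all Lipschitz $\psi$ and all $\phi\in L^1(\mu)$,
\[
|\Cov_\mu(\psi,\phi\circ F^t)|\le K_0e^{-\gamma t}\Lip(\psi)\|\phi\|_{L^1(\mu)},\qquad\gamma>0 .
\]
This implies (iii-a) with $\kappa_t=2K\Lambda K_0e^{-\gamma t}$.

\medskip\noindent\emph{(iv) Nondegeneracy.} There are $\rho\in[0,1)$ and $\tau>0$ such that
\begin{equation}\label{eq:nd}
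\|v_S\|_2\le\frac{\rho}{\sqrt s}\|v_{S^c}\|_1+\tau\|v\|_\mu\qquad\text{for all }v\in\R^m\text{ and }|S|\le s .
\end{equation}
Here $v_S$ agrees with $v$ on $S\subset[m]$ and vanishes elsewhere. This is the robust null space property \cite{FR} for infinitely long time series. It holds whenever the least eigenvalue of $G$ is at least $\tau^{-2}$, however large the individual correlations are. By contrast, the near product assumption of \cite{PRS} requires every entry of $G-I$ to be $O(1/s)$.

\medskip
Section~\ref{sec:poly} shows that the setting of \cite{PRS} satisfies all these assumptions. Our $s$ is their $\omega_r(s)$, the sparsity in the orthonormalized library. The theorems below hold for any measure preserving map of a compact metric space, any library, and any $N\le m$ sparse vectors $c_i$.

\section{Reconstruction problem}

From $x(0),\dots,x(n)$ we form
\[
\Phi=\frac1{\sqrt n}\big(\varphi_l(x(t))\big)_{0\le t<n,\ l\in[m]},\qquad
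\bar x_i=\frac1{\sqrt n}\big(x_i(1),\dots,x_i(n)\big)^{\top},
\]
so that $\bar x_i=\Phi c_i$. For each node we solve
\[
\mathrm{(EBP)}\qquad\min_{u\in\R^m}\|u\|_1\quad\text{subject to}\quad\Phi u=\bar x_i .
\]
The edges pointing to $i$ are read from the library functions that receive nonzero coefficients. The question is how large $n$ must be for $c_i$ to be the unique solution.

\section{Main results: informal statements}

Throughout, $\lambda\in(0,1/2]$ is the allowed probability of failure. Constants $C$ may change from line to line. They depend only on the parameters $K,\rho,\tau,\Gamma,\Lambda,K_0,\gamma$ of the assumptions in force, and never on $N,m,s,n,\lambda$.

\subsection{Reconstructing the network}
\begin{itemize}
\item[] \textbf{Theorem \ref{thm:fixed} (Linear length suffices).} Under polynomial mixing, EBP recovers all of $c_1,\dots,c_N$ with probability at least $1-\lambda$ once $n\ge Cs\ln(m/\lambda)$.
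\end{itemize}
The proof builds a dual certificate in stages, as in the golfing scheme of Gross \cite{Gross} and Cand\`es and Plan \cite{CP}. Each stage is a descent on a convex potential, and each step uses a block of consecutive samples.

\begin{remark}[Length of time series for standard networks]
For the pairwise polynomial library of fixed degree, $\ln m=O(\ln N)$ and $s=O(k)$, where $k$ is the largest degree. Suppose that the assumptions hold uniformly in $N$. Regular networks then need length $O(k\ln N)$ in place of $O(k^2\ln N)$. Scale-free networks with hubs of degree $\sqrt N$ need $O(\sqrt N\ln N)$ in place of $O(N\ln N)$, so the series can be much shorter than the number of nodes.
\end{remark}

\subsection{Recovering all sparse vectors}
The theorem of \cite{PRS} provides one set of initial conditions that works for every sparse vector. We obtain this stronger conclusion at the price of one logarithm.
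\begin{itemize}
\item[] \textbf{Theorem \ref{thm:unif} (Uniform recovery).} Under exponential mixing, with probability at least $1-\lambda$, EBP recovers every $s$-sparse vector once $n\ge Cs\ln(2s)\ln(m/\lambda)$.
\end{itemize}
The proof establishes the lower half of the restricted isometry property (RIP), which is all that recovery needs. Proposition~\ref{prop:rip} gives the two-sided RIP at length $O(s\ln^3(2s)\ln m)$.

\subsection{Robustness and optimality}
\begin{itemize}
\item[] \textbf{Corollary \ref{cor:noise} (Robust reconstruction).} Measurement errors of size $\xi$ change the recovered coefficients by at most $C\xi(1+\|c_i\|_1)$, for a suitable tolerance in the constraint.
\item[] \textbf{Proposition \ref{prop:sharp} (Optimality).} The orders $s\ln m$ and $s\ln s\ln m$ cannot be lowered. Theorem~\ref{thm:fixed} is false for decay $t^{-\beta}$ with $\beta<1$.
\end{itemize}

\section{Mathematical preliminaries}

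\subsection{Polynomial networks satisfy the assumptions}\label{sec:poly}

In \cite{PRS}, $F$ is a polynomial map of degree at most $r$. The library consists of products of at most two univariate polynomials, and is orthonormal for a product measure whose marginal densities are at least $\rho_0>0$. The near product assumption is
\[
\max_{k,l}|G_{kl}-\delta_{kl}|\le\zeta<\frac{\sqrt2-1}{2s+\sqrt2-2}.
\]
Since $s\ge2$ there, this gives $\vartheta:=\sqrt{s\zeta}<0.493$.

The mixing constant $K(\psi,\phi)$ is left unspecified in \cite{PRS}. The Bernstein inequality \cite{HS} on which their proof rests requires it to be a constant multiple of $\|\psi\|_{C^1}\|\phi\|_{L^1}$, and we read their assumption in this way, uniformly in $N$. By smooth approximation it then implies the covariance bound in (iii-b), whichever $\ell_p$ norm is put on the gradient.

\begin{lemma}
In this setting (i), (iv) and the Lipschitz bounds in (iii-b) hold, with constants depending only on $r$, $\rho_0$ and $M$.
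\end{lemma}
\begin{proof}
Expanding in Legendre polynomials shows that each univariate factor is bounded by $(r+1)(\rho_0|M|)^{-1/2}$. This gives (i).

Let $P$ be a polynomial of degree at most $r$ with $|P|\le1$ on $[-1,1]^N$, and let $x,v$ lie in this cube. Markov's polynomial inequality on the segments from $x$ to $\pm v$ gives $|\ip{\nabla P(x)}{\pm v-x}|\le2r^2$. Subtracting, $\|\nabla P(x)\|_1\le2r^2$. After an affine change of variables this applies to each $F_i$ and $\varphi_l$.

Finally, $\|v\|_2^2\le\|v\|_\mu^2+\zeta\|v\|_1^2$. Hence $\|v_S\|_2\le\|v\|_\mu+\vartheta\|v_S\|_2+\vartheta s^{-1/2}\|v_{S^c}\|_1$, which gives \eqref{eq:nd} with $\rho=\vartheta/(1-\vartheta)<0.98$ and $\tau=2$.
\end{proof}

Dividing the library by $K$ changes only the constants. In all proofs of upper bounds we therefore take $K=1$, so that $\|v\|_\mu\le\|v\|_1$.

\subsection{Reversed time}

Put $a_t=\varphi(x(n-t))\in[-1,1]^m$ for $1\le t\le n$, and $\F_t=\sigma(x(n-t))$ for $0\le t\le n$. Since each state determines the later ones, $(\F_t)$ is increasing. By duality, (iii-a) says that every entry of $\E[a_ta_t^\top\mid\F_{t-j}]-G$ is at most $\kappa_j$ in absolute value, almost surely. Thus, for $1\le j\le t$ and bounded $\F_{t-j}$-measurable $v$,
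\begin{equation}\label{eq:cond}
\big|\,\E[\ip{a_t}{v}^2\mid\F_{t-j}]-\|v\|_\mu^2\,\big|\le\kappa_j\|v\|_1^2 .
\end{equation}
We also note that $\sum_t\kappa_t\le\sum_i2^i\kappa_{2^i}\le\Gamma^2$.

\subsection{Convex potentials}

For an integer $\ell\ge1$ define the norm $\|v\|_{(\ell)}^2=\|v\|_1^2+\ell\|v\|_\mu^2$. We call a differentiable function $R:\R^m\to\R$ \emph{$\ell$-admissible} if it is $1$-strongly convex in this norm, that is,
\[
R(u')\ge R(u)+\ip{\nabla R(u)}{u'-u}+\tfrac12\|u'-u\|_{(\ell)}^2\qquad\text{for all }u,u'.
\]
Its convex conjugate $\Psi=R^*$ is then differentiable, and $\nabla\Psi$ is the inverse of $\nabla R$. Put
\[
D(z,w)=\Psi(z+w)-\Psi(z)-\ip{\nabla\Psi(z)}{w}.
\]
With $u=\nabla\Psi(z)$ and $u'=\nabla\Psi(z+w)$, the quantity $D(z,w)$ equals both
\[
R(u)-R(u')-\ip{z+w}{u-u'}\quad\text{and}\quad\ip{w}{u'-u}-\big[R(u')-R(u)-\ip{z}{u'-u}\big].
\]
Strong convexity therefore gives
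\begin{equation}\label{eq:breg}
\tfrac12\|\nabla\Psi(z+w)-\nabla\Psi(z)\|_{(\ell)}^2\le D(z,w)\le\tfrac12\|w\|_\infty^2 .
\end{equation}

We use the standard regularizer of mirror descent \cite{NY}. For an integer $L\ge\max\{1,\ln m\}$, let $p=1+1/L$ and $R_0(v)=\frac12e^2L\|v\|_p^2$. The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\|\cdot\|_p$ \cite{BCL}, and $\|v\|_p\le\|v\|_1\le e\|v\|_p$. So $R_0$ is $1$-strongly convex in $\|\cdot\|_1$, and
\begin{equation}\label{eq:R0}
\tfrac12L\|v\|_1^2\le R_0(v)\le\tfrac12e^2L\|v\|_1^2,\qquad\|\nabla R_0(v)\|_\infty\le e\sqrt{2LR_0(v)} .
\end{equation}

\section{Adapted sums behave like martingales}

If the $a_t$ were independent and centred and the weights $h_t$ were deterministic, \eqref{eq:breg} would give $\E D(z,\sum h_ta_t)\le\frac12\sum h_t^2$. The next lemma proves this up to a constant along an orbit, even for weights that depend on the current sample. The term $\ell\|v\|_\mu^2$ in the norm absorbs the predictable part of the sum. The dyadic summation is reminiscent of the Maxwell--Woodroofe condition \cite{MW}.

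\begin{lemma}\label{lem:key}
Assume (i) with $K=1$ and (iii-a), and let $R$ be $\ell$-admissible. Let $0\le t_0<t_1\le\min\{t_0+\ell,n\}$. Suppose that $z$ is bounded and $\F_{t_0}$-measurable, and that each $h_t\in\R$ is bounded and $\F_t$-measurable. Then
\[
\E\Big[D\Big(z,\sum_{t_0<t\le t_1}h_ta_t\Big)\,\Big|\,\F_{t_0}\Big]\le\Theta\,\E\Big[\sum_{t_0<t\le t_1}h_t^2\,\Big|\,\F_{t_0}\Big],\qquad\Theta:=1+2(\Gamma+4)^2 .
\]
\end{lemma}
\begin{proof}
We may multiply the weights by the indicator of an event in $\F_{t_0}$, so it suffices to treat unconditional expectations. Let $\Theta_0$ be the least constant for which the unconditional inequality holds for all choices of $t_0,t_1,z,h$. By \eqref{eq:breg}, $\Theta_0\le\ell/2<\infty$.

Relabel time so that $t_0=0$. Put $H=\E\sum_th_t^2$, $z_t=z+\sum_{k\le t}h_ka_k$ and $u_t=\nabla\Psi(z_t)$, with $u_t=u_0$ for $t<0$. Telescoping gives
\begin{equation}\label{eq:tel}
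D(z,z_{t_1}-z)=\sum_tD(z_{t-1},h_ta_t)+\sum_th_t\ip{a_t}{u_{t-1}-u_0}.
\end{equation}
By \eqref{eq:breg}, the first sum has expectation at most $H/2$. For the second, write
\[
u_{t-1}-u_0=\sum_{i\ge0}w_{t,i},\qquad w_{t,i}=u_{t-2^i}-u_{t-2^{i+1}} .
\]
The vector $w_{t,i}$ vanishes unless $2^i<t\le\ell$, and it is $\F_{t-2^i}$-measurable. By \eqref{eq:cond}, then \eqref{eq:breg} and the definition of $\Theta_0$,
\[
\E\ip{a_t}{w_{t,i}}^2\le\Big(\kappa_{2^i}+\frac1\ell\Big)\E\|w_{t,i}\|_{(\ell)}^2
\le2\Theta_0\Big(\kappa_{2^i}+\frac1\ell\Big)\sum_{\substack{k\ge1\\ t-2^{i+1}<k\le t-2^i}}\E h_k^2 .
\]
Each $k$ occurs for at most $2^i$ values of $t$. By the Cauchy--Schwarz inequality, the second sum in \eqref{eq:tel} thus has expectation at most
\[
H\sqrt{2\Theta_0}\sum_{2^i<\ell}\Big(2^i\kappa_{2^i}+\frac{2^i}\ell\Big)^{1/2}\le H\sqrt{2\Theta_0}\,(\Gamma+4).
\]
Hence $\Theta_0\le\frac12+\sqrt{2\Theta_0}(\Gamma+4)\le\frac12+\frac12\Theta_0+(\Gamma+4)^2$, which gives $\Theta_0\le\Theta$.
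\end{proof}

From now on we fix the step size $\eta=1/(576\,\Theta)$.

\section{Ergodic Basis Pursuit succeeds at linear length}

\begin{theorem}\label{thm:fixed}
Assume (i), (iii-a) and (iv), and let $c_1,\dots,c_N$ be $s$-sparse. If
\[
n\ge Cs\ln(m/\lambda),
\]
then on a set of initial conditions of $\mu$-measure at least $1-\lambda$,
\begin{equation}\label{eq:infty}
\|u-c_i\|_\infty\le C\|\Phi(u-c_i)\|_2\qquad\text{for all }i\in[N]\text{ and all }u\text{ with }\|u\|_1\le\|c_i\|_1 .
\end{equation}
In particular, $c_i$ is the unique solution of (EBP) at every node.
\end{theorem}

We divide the proof into two steps. We first control one linear functional by the data, and then apply this to $N(m+1)$ functionals.

\subsection{One functional is controlled by the data}

\begin{propo}\label{prop:golf}
Assume (i), (iii-a) and (iv). Let $|S|\le s$, and let $q\in\R^m$ satisfy $\ip qv\le\|v\|_\mu$ for all $v$. Let $L\ge\max\{1,\ln m\}$ be an integer and $n\ge CsL$. With probability at least $1-e^{-L}$,
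\[
|\ip qv|\le C\|\Phi v\|_2+C\sqrt{L/n}\,\|v_{S^c}\|_1+2^{-L}\|v\|_\mu\qquad\text{for all }v\in\R^m .
\]
\end{propo}
\begin{proof}
Split the rows $a_t$ into $Q=\lceil80(96/\eta+1)\rceil L$ consecutive blocks of length $\ell=\lfloor n/Q\rfloor$, discarding any remainder. For $C$ large, $\ell\ge8(1+\Gamma^2)\tau^2s$ and $\ell L\ge n/C$. By \eqref{eq:nd},
\begin{equation}\label{eq:l1}
\|v\|_1\le2\|v_{S^c}\|_1+\tau\sqrt s\|v\|_\mu,\qquad\text{so}\qquad\|v\|_1^2\le8\|v_{S^c}\|_1^2+2\tau^2s\|v\|_\mu^2 .
\end{equation}
Put $C_0=256(1+\Gamma^2)$. For $0\le j<L$ define
\[
\omega_j=2\ell\max\{1,2^{-j}L\},\qquad R_j(v)=C_0R_0(v_{S^c})+\tfrac12\omega_j\|v\|_\mu^2,\qquad\Psi_j=R_j^* .
\]
Here $R_0(v_{S^c})$ always denotes the function in \eqref{eq:R0}, also when $j=0$. By \eqref{eq:l1}, each of these potentials is $\ell$-admissible.

\emph{The stages.} Stage $j$ starts from a vector $q_j$ with $\ip{q_j}v\le2^{-j}\|v\|_\mu$ for all $v$, where $q_0=q$. It maintains a state $z$, initially $q_j$, and only makes moves that lower $\Psi_j(z)$. Write $u=\nabla\Psi_j(z)$ and $\sigma=\|u\|_\mu$. Since the potential is homogeneous of degree two, its value at $u$ is $\Psi_j(z)$. Thus
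\begin{gather}
z=C_0\nabla R_0(u_{S^c})+\omega_jGu,\label{eq:split}\\
0\le C_0R_0(u_{S^c})\le\Psi_j(z)\le\Psi_j(q_j)\le\frac{4^{-j}}{2\omega_j}.\label{eq:budget}
\end{gather}
The stage ends as soon as $\omega_j\sigma\le2^{-j-1}$. We then set $q_{j+1}=\omega_jGu$, which has the property required for the next stage.

\emph{One block.} Suppose that stage $j$ has not ended. By \eqref{eq:R0} and \eqref{eq:budget},
\[
C_0L\|u_{S^c}\|_1^2\le4^{-j}/\omega_j\le4\omega_j\sigma^2\le8\ell L\sigma^2 .
\]
With \eqref{eq:l1} this gives
\begin{equation}\label{eq:flat}
(1+\Gamma^2)\|u\|_1^2\le\tfrac12\ell\sigma^2 .
\end{equation}
Let $B$ be the $\ell\times m$ matrix of the next block, and put $y=Bu$ and $Y=\|y\|_2^2$. In this paragraph all expectations are conditional on the $\sigma$-algebra $\F_{t_0}$ preceding the block. By \eqref{eq:cond} and \eqref{eq:flat}, $\frac12\ell\sigma^2\le\E Y\le\frac32\ell\sigma^2$, and
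\[
\E Y^2\le2\,\E\sum_ty_t^2\,\E\Big[\sum_{k\ge t}y_k^2\,\Big|\,\F_t\Big]\le2\big(\ell\sigma^2+(1+\Gamma^2)\|u\|_1^2\big)\E Y\le3\ell\sigma^2\,\E Y .
\]
The Paley--Zygmund inequality gives $Y\ge\ell\sigma^2/4$ with probability at least $1/24$. Let $D_j$ be the divergence of $\Psi_j$. By Lemma~\ref{lem:key} and Markov's inequality, $D_j(z,-\eta B^\top y)$ exceeds $\eta\ell\sigma^2/8$ with probability at most $12\Theta\eta=1/48$. So, with probability at least $1/48$, the block is \emph{good}, meaning that
\[
Y\ge\ell\sigma^2/4\qquad\text{and}\qquad D_j(z,-\eta B^\top y)\le\eta Y/2 .
\]
We skip a block that is not good. On a good block we replace $z$ by $z-\eta B^\top y$. This lowers $\Psi_j$ by
\begin{equation}\label{eq:gain}
\eta Y-D_j(z,-\eta B^\top y)\ge\frac{\eta Y}2\ge\frac{\eta\ell\,4^{-j}}{32\,\omega_j^2}.
\end{equation}

\emph{Counting blocks.} By \eqref{eq:budget} and \eqref{eq:gain}, stage $j$ uses at most $16\omega_j/(\eta\ell)$ good blocks. All stages together use at most $96L/\eta$. Declare every block after the last stage to be good, and let $Z$ be the number of good blocks. Then
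\[
\E e^{-Z}\le\big(1-(1-e^{-1})/48\big)^Q\le e^{-Q/80}.
\]
The probability that some stage is unfinished is therefore at most $\mathbb P(Z\le96L/\eta)\le e^{-L}$.

\emph{The certificate.} Suppose that all stages finish. Let $h^{(j)}\in\R^n$ collect the weights $\eta y_t$ used in stage $j$. By \eqref{eq:split},
\[
q_j=\sqrt n\,\Phi^\top h^{(j)}+w^{(j)}+q_{j+1},
\]
where $w^{(j)}$, the final value of $C_0\nabla R_0(u_{S^c})$, vanishes on $S$. By \eqref{eq:gain}, \eqref{eq:budget} and \eqref{eq:R0},
\[
\|h^{(j)}\|_2^2\le2\eta\Psi_j(q_j)\le4^{-j}/\omega_j,\qquad\|w^{(j)}\|_\infty\le e\,2^{-j}\sqrt{C_0L/\omega_j}.
\]
Moreover, $\sum_j2^{-j}\omega_j^{-1/2}\le(2\ell L)^{-1/2}\sum_j2^{-j/2}\le C/\sqrt n$. Summing over $j$ and pairing with $v$ proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}

Put $\delta=(1-\rho)/10$. Choose an integer $L$ with $\ln m\le L\le C\ln(m/\lambda)$ such that $N(m+1)e^{-L}\le\lambda$ and $2\tau m2^{-L}\le\delta$. Fix a node, write $c=c_i$, and let $S$ be the support of $c$. Apply \eqref{eq:nd} to $S$ and to $\{l\}$, and use \eqref{eq:l1}. This gives
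\[
\frac{|\ip{\sgn c}{v}|}{\sqrt s}\le\frac\rho{\sqrt s}\|v_{S^c}\|_1+\tau\|v\|_\mu,\qquad
|v_l|\le\frac2{\sqrt s}\|v_{S^c}\|_1+2\tau\|v\|_\mu .
\]
By the Hahn--Banach theorem, each of these $m+1$ functionals is a sum of two functionals, one dominated by each term on its right-hand side. Apply Proposition~\ref{prop:golf} to the second summands divided by $2\tau$, and use $\|v\|_\mu\le m\|v\|_\infty$. If $n\ge CsL$ with $C$ large, then with probability at least $1-\lambda$, for all nodes and all $v$,
\begin{align*}
\frac{|\ip{\sgn c}{v}|}{\sqrt s}&\le\frac{\rho+\delta}{\sqrt s}\|v_{S^c}\|_1+C\|\Phi v\|_2+\delta\|v\|_\infty,\\
\|v\|_\infty&\le\frac3{\sqrt s}\|v_{S^c}\|_1+C\|\Phi v\|_2+\delta\|v\|_\infty .
\end{align*}
Let $\|u\|_1\le\|c\|_1$ and $v=u-c$. Since $\|u\|_1\ge\|c\|_1+\ip{\sgn c}v+\|v_{S^c}\|_1$, we have $\|v_{S^c}\|_1\le|\ip{\sgn c}v|$. The first inequality yields $s^{-1/2}\|v_{S^c}\|_1\le C\|\Phi v\|_2+\frac19\|v\|_\infty$. Inserting this in the second gives \eqref{eq:infty}. \qed

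\section{Library matrix satisfies a lower isometry}

\begin{theorem}\label{thm:unif}
Assume (i) and (iii-b), let $n\ge1$, and put $L_0=\ln(m/\lambda)$. There is a set of initial conditions of $\mu$-measure at least $1-\lambda$ on which the following hold.
\begin{enumerate}
\item \emph{[Lower isometry]} For all $v\in\R^m$,
\begin{equation}\label{eq:lower}
\|v\|_\mu\le C\|\Phi v\|_2+C\sqrt{\frac{L_0}n\ln\Big(e+\frac n{L_0}\Big)}\;\|v\|_1 .
\end{equation}
\item \emph{[EBP has a unique solution]} Suppose that (iv) holds and $n\ge Cs\ln(2s)L_0$. Then for every $s$-sparse $c$ and every $u$ with $\|u\|_1\le\|c\|_1$,
\[
\|u-c\|_2\le C\|\Phi(u-c)\|_2 .
\]
\end{enumerate}
\end{theorem}

We first replace the orbit by independent orbit segments, keeping a constant fraction of the samples. We then follow the entropic descent argument of \cite{BIK}: one potential pays for corrections at all amplitude levels, and the records of corrections are counted against a ghost sample, as in sample compression \cite{LW}. In \cite{BIK} a correction uses one row. Here it uses a whole segment, and Lemma~\ref{lem:key} shows that it gains as much as if the rows of the segment were independent.

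\subsection{Coupling with independent segments}

Let $B(x)$ be the $\ell\times m$ matrix with rows $\varphi(F^{\ell-1}x),\dots,\varphi(Fx),\varphi(x)$, in this order. The following is a version of the coupling of Dedecker and Prieur \cite{DP}.

\begin{lemma}\label{lem:couple}
Assume (iii-b). Let $T\ge\ell$ and $Q\ge1$ be integers, and let $\varepsilon\ge\Lambda^\ell K_0e^{-\gamma T}$. The orbit can be coupled with independent points $x_1^*,\dots,x_Q^*$ of law $\mu$ so that, with probability at least $1-e^{-\varepsilon Q}$,
\[
\sum_{b=1}^Q\big\|\big(B(x((b-1)T))-B(x_b^*)\big)v\big\|_2^2\le12\,\varepsilon Q\ell\,\|v\|_1^2\qquad\text{for all }v .
\]
\end{lemma}
\begin{proof}
Let $\mu_y$ be the law of $x(0)$ given $x(T)=y$. Apply (iii-b) to a countable dense set of $1$-Lipschitz functions. By Kantorovich duality, the Wasserstein distance $W_1(\mu_y,\mu)$ is at most $K_0e^{-\gamma T}$ for almost every $y$. Optimal couplings $\Pi_y$ can be chosen measurably in $y$ \cite[Corollary 5.22]{Vil}.

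Draw $x(QT)$ from $\mu$. For $b=Q,\dots,1$, given the earlier draws, draw $(x((b-1)T),x_b^*)$ from $\Pi_{x(bT)}$. This produces an orbit with $x(0)\sim\mu$. Each $x_b^*$ has law $\mu$ given the earlier draws, so these points are independent.

Let $d_b$ be the largest absolute entry of the $b$-th difference of matrices. It is at most $2$, and at most $\Lambda^\ell$ times the distance between the two points. So $d_b^2/4$ lies in $[0,1]$ and has conditional mean at most $\varepsilon$. Hence $\E\exp(\sum_bd_b^2/4)\le e^{2\varepsilon Q}$, and $\sum_bd_b^2\le12\varepsilon Q$ with the stated probability. The $b$-th summand is at most $\ell d_b^2\|v\|_1^2$.
\end{proof}

\subsection{Independent segments satisfy the lower isometry}

\begin{propo}\label{prop:blocks}
Assume (i) and (iii-a). Let $L\ge\max\{1,\ln m\}$ be an integer and suppose that $C\ell\le Q\le Le^\ell$. Let $B_1,\dots,B_Q$ be independent copies of $B(x)$ with $x\sim\mu$. With probability at least $1-e^{-L}$,
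\begin{equation}\label{eq:blocks}
Q\ell\,\|v\|_\mu^2\le C\sum_b\|B_bv\|_2^2+C\ell L\qquad\text{whenever }\|v\|_1\le1 .
\end{equation}
\end{propo}
\begin{proof}
The potential $R=R_0+\frac12\ell\|\cdot\|_\mu^2$ is $\ell$-admissible. Let $\Psi$ and $D$ be as before. For $j\ge0$ define
\[
\theta_j=2^{-j}\sqrt\ell,\qquad\Delta_j=\frac{\eta\theta_j^2}{10},\qquad
\mathcal N_j=\Big\{h\in\frac{\eta\theta_j}{8\sqrt\ell}\,\mathbb Z^\ell:\ \|h\|_2\le2\eta\theta_j\Big\}.
\]
The integer vectors occurring in $\mathcal N_j$ have $\ell_1$ norm at most $16\ell$. Hence $|\mathcal N_j|\le e^{16\ell}(\sum_{k\in\mathbb Z}e^{-|k|})^\ell\le e^{17\ell}$. For a state $z\in\R^m$ and a block $B$, put
\[
\mathcal H_j(z,B)=\{h\in\mathcal N_j:\ D(z,B^\top h)\le\Delta_j\text{ and }D(z,-B^\top h)\le\Delta_j\},
\]
\[
[v]_{j,z,B}=\Delta_j^{-1}\max_{h\in\mathcal H_j(z,B)}\ip h{Bv}.
\]
The set $\mathcal H_j$ is symmetric and contains $0$. So $[\,\cdot\,]_{j,z,B}$ is a seminorm, and
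\begin{equation}\label{eq:semi}
[v]_{j,z,B}\le20\,\|Bv\|_2/\theta_j .
\end{equation}

\emph{Step 1. The seminorms detect the energy.} Fix $v$ with $\|v\|_1\le1$. Let $B=B(x)$ with $x\sim\mu$, and put
\[
y=Bv,\qquad Y_t=\sum_{k\le t}y_k^2,\qquad p_j=\mathbb P(Y_\ell\ge\theta_j^2),\qquad\pi_j=p_j-p_{j+1}/8 .
\]
We claim that
\begin{equation}\label{eq:detect}
\mathbb P\big([v]_{j,z,B}\ge5\big)\ge\pi_j\quad\text{for every }z,\qquad\text{and}\qquad
\sum_{j=0}^\ell\theta_j^2\pi_j\ge\frac\ell8\|v\|_\mu^2-\frac{\theta_\ell^2}4 .
\end{equation}

Let $W=\{t:\ Y_t>\theta_j^2/4,\ Y_{t-1}<\theta_j^2\}$. Put $\bar y_t=\sgn(y_t)\min\{|y_t|,\theta_j\}$ on $W$, and $\bar y_t=0$ elsewhere. The terms $\bar y_t^2$ before the last element of $W$ add up to less than $\theta_j^2$, so $\|\bar y\|_2^2\le2\theta_j^2$. If $Y_\ell\ge\theta_j^2$, then $\sum_{t\in W}y_t^2\ge\frac34\theta_j^2$. In that case $\|\bar y\|_2^2\ge\frac34\theta_j^2$, whether or not an entry has been truncated.

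Round each $\eta\bar y_t$ towards zero to a multiple $h_t$ of $\eta\theta_j/(8\sqrt\ell)$. Then $h\in\mathcal N_j$, the weights $h_t$ are adapted, and $h=0$ unless $Y_\ell>\theta_{j+1}^2$. On the event $Y_\ell\ge\theta_j^2$,
\[
\ip hy\ge\ip h{\bar y}\ge\eta\Big(\|\bar y\|_2^2-\frac{\theta_j}8\|\bar y\|_2\Big)\ge\frac{\eta\theta_j^2}2=5\Delta_j .
\]
Apply Lemma~\ref{lem:key}, with $n=\ell$, to $h$ and to $-h$. Since $\E\|h\|_2^2\le2\eta^2\theta_j^2p_{j+1}$, Markov's inequality gives
\[
\mathbb P\big(h\notin\mathcal H_j(z,B)\big)\le40\,\Theta\eta\,p_{j+1}\le p_{j+1}/8 .
\]
This proves the first claim. For the second, $Y_\ell\le\theta_0^2$ gives $\ell\|v\|_\mu^2=\E Y_\ell\le\theta_\ell^2+4\sum_{j\le\ell}\theta_j^2p_j$. Also, $\theta_j^2=4\theta_{j+1}^2$ gives $\sum_{j\le\ell}\theta_j^2\pi_j\ge\frac12\sum_{j\le\ell}\theta_j^2p_j-\frac18\theta_\ell^2$. Together these prove \eqref{eq:detect}.

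\emph{Step 2. Records.} Let $B_1',\dots,B_Q'$ be an independent ghost sample. A \emph{letter} consists of an index $b\in[Q]$, a choice between $B_b$ and $B_b'$, and a vector $h\in\bigcup_{j\le\ell}\mathcal N_j$. A \emph{record} $I$ is a finite multiset of letters. Its state $z_I$ is the sum of the corresponding vectors $B_b^\top h$ or $B_b'^\top h$. There are at most $2Q(\ell+1)e^{17\ell}\le2Le^{19\ell}$ letters, so
\[
\sum_Ie^{-21\ell|I|}\le\big(1-e^{-21\ell}\big)^{-2Le^{19\ell}}\le\exp(4Le^{-2\ell})\le e^L .
\]
With $\chi_j(I)=21\ell|I|+2L+j+2$ we get $\sum_{j,I}e^{-\chi_j(I)}\le e^{-L}/2$.

Write $\#_I$ for a count over the indices $b$ that do not occur in $I$. There are at least $Q-|I|$ of these. Given the blocks whose indices occur in $I$, the state $z_I$ is fixed and all other blocks are independent. Independent binomial variables $Z,Z'$ with the same parameters satisfy
\[
\E\exp(Z'/4-Z)\le1,\qquad\E\exp(\E Z/2-Z)\le1 .
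\]
By the first of these bounds, there is an event $\mathcal E$ of probability at least $1-e^{-L}/2$ on which, for all $j\le\ell$ and all $I$,
\begin{equation}\label{eq:E1}
\#_I\big\{[\nabla\Psi(z_I)]_{j,z_I,B_b}\ge3\big\}\ge\tfrac14\,\#_I\big\{[\nabla\Psi(z_I)]_{j,z_I,B_b'}\ge3\big\}-\chi_j(I).
\end{equation}
Now let $v$, with $\|v\|_1\le1$, be a measurable function of $B_1,\dots,B_Q$, and condition on these blocks. By the second bound and \eqref{eq:detect}, there is an event $\mathcal E_v$ of conditional probability at least $1/2$ on which, for all $j\le\ell$ and all $I$,
\begin{equation}\label{eq:E2}
\#_I\big\{[v]_{j,z_I,B_b'}\ge5\big\}\ge\tfrac12(Q\pi_j-|I|)-\chi_j(I).
\end{equation}

\emph{Step 3. Descent.} We show that $v$ satisfies \eqref{eq:blocks} on $\mathcal E\cap\mathcal E_v$. The function
\[
V(z)=\Psi(z)-\ip zv+R(v)
\]
is nonnegative, and $V(0)=R(v)\le C(L+\ell\|v\|_\mu^2)$ by \eqref{eq:R0}. Start from $z=0$ and treat the levels $j=0,\dots,\ell$ in order, keeping the state between levels. As long as one of the $2Q$ blocks satisfies $[v-\nabla\Psi(z)]_{j,z,B}\ge2$, take a maximizing $h$ and replace $z$ by $z+B^\top h$. This changes $V$ by
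\[
D(z,B^\top h)-\ip h{B(v-\nabla\Psi(z))}\le-\Delta_j .
\]
So level $j$ ends after a finite number $k_j$ of corrections, and $\sum_jk_j\Delta_j\le V(0)$. Let $I_j$ be the record of all corrections up to the end of level $j$. Then
\begin{equation}\label{eq:records}
\sum_j\theta_j^2|I_j|\le\tfrac43\sum_j\theta_j^2k_j\le C(L+\ell\|v\|_\mu^2).
\end{equation}

At $z=z_{I_j}$, every block satisfies $[v-\nabla\Psi(z)]_{j,z,B}<2$. Hence each ghost block counted in \eqref{eq:E2} is also counted on the right of \eqref{eq:E1}. Likewise, each block counted on the left of \eqref{eq:E1} has $[v]_{j,z,B_b}\ge1$, and so $\|B_bv\|_2\ge\theta_j/20$ by \eqref{eq:semi}. Therefore
\[
\#\{b:\ \|B_bv\|_2\ge\theta_j/20\}\ge\tfrac18Q\pi_j-C(\ell|I_j|+L+j).
\]
Multiply by $\theta_j^2$ and sum over $j\le\ell$. The left side is at most $\frac43\cdot400\sum_b\|B_bv\|_2^2$. On the right use \eqref{eq:detect}, \eqref{eq:records} and $Q\theta_\ell^2\le\ell L$. We obtain
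\[
C\sum_b\|B_bv\|_2^2\ge\tfrac1{64}Q\ell\|v\|_\mu^2-C\ell L-C\ell^2\|v\|_\mu^2 .
\]
The last term is absorbed because $Q\ge C\ell$. This is \eqref{eq:blocks} for $v$.

Finally, if \eqref{eq:blocks} fails with the constant just found, then it fails for a rational vector. Let $v$ be the first such vector in a fixed enumeration, and let $v=0$ if there is none. Failure together with $\mathcal E_v$ excludes $\mathcal E$. So the probability of failure is at most $2\,\mathbb P(\mathcal E^c)\le e^{-L}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unif}}

Put $L=\lceil L_0\rceil+1$ and $\ell=\lceil\ln(e+n/L)\rceil$. Let $T=C_1\ell$, where $C_1$ is a positive integer so large that $\Lambda^\ell K_0e^{-\gamma T}\le e^{-\ell}$ for all $\ell\ge1$. Let $Q=\lfloor n/T\rfloor$.

If $n/L$ is below any given constant, \eqref{eq:lower} follows from $\|v\|_\mu\le\|v\|_1$. We may thus assume that $n/L$ is large. Then $C\ell\le Q\le Le^\ell$ and $Q\ell\ge n/(2C_1)$. Apply Lemma~\ref{lem:couple} with $\varepsilon=L/Q\ge e^{-\ell}$, and Proposition~\ref{prop:blocks} to the blocks $B(x_b^*)$. With probability at least $1-2e^{-L}\ge1-\lambda$, for all $v$ with $\|v\|_1\le1$,
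\[
Q\ell\|v\|_\mu^2\le C\sum_b\|B(x_b^*)v\|_2^2+C\ell L\le Cn\|\Phi v\|_2^2+C\ell L .
\]
By homogeneity this gives \eqref{eq:lower}.

For the second part, the condition on $n$ makes the coefficient of $\|v\|_1$ in \eqref{eq:lower} at most $(1-\rho)/(4\tau\sqrt s)$. Let $v=u-c$, and let $S$ index the $s$ entries of $v$ largest in absolute value. Since $\|u\|_1\le\|c\|_1$, at least half of $\|v\|_1$ lies on the support of $c$. Hence $\|v_{S^c}\|_1\le\|v_S\|_1\le\sqrt s\|v_S\|_2$. Now \eqref{eq:nd} and \eqref{eq:lower} give
\[
\|v_S\|_2\le\Big(\rho+\frac{1-\rho}2\Big)\|v_S\|_2+C\|\Phi v\|_2 .
\]
It remains to note that $\|v_{S^c}\|_2^2\le\|v_{S^c}\|_\infty\|v_{S^c}\|_1\le\|v_S\|_1^2/s\le\|v_S\|_2^2$. \qed

\subsection{Library matrix satisfies the two-sided RIP}

The theorem of \cite{PRS} also asserts the two-sided RIP at quadratic length. Thinning the orbit already brings this down to a nearly linear length.

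\begin{propo}\label{prop:rip}
Assume (i) and (iii-b). Let $\mathcal T$ be the set of $2s$-sparse Euclidean unit vectors, and suppose that $\|v\|_\mu\le2$ on $\mathcal T$. If $\delta\in(0,1)$ and $n\ge C_\delta\,s\ln^3(2s)\ln(m/\lambda)$, then with probability at least $1-\lambda$,
\[
\sup_{v\in\mathcal T}\big|\,\|\Phi v\|_2^2-\|v\|_\mu^2\,\big|\le\delta .
\]
\end{propo}
\begin{proof}
We use \cite[Theorem 1.1]{BDJR} in the following form. Take $Q$ independent samples of $\varphi$ with $K=1$. Let $\delta_0$ be below an absolute constant, and let $Q\ge C\delta_0^{-2}s\ln(em)\ln^2(2s/\delta_0)$. With probability at least $1-2e^{-\delta_0^2Q/(2s)}$, the sample mean of $\ip\varphi v^2$ differs from $\|v\|_\mu^2$ by at most $C\delta_0(1+\sup_{\mathcal T}\|\cdot\|_\mu^2)$ for all $v\in\mathcal T$.

Split the times into residue classes modulo $T=\lceil C\ln(2s/\delta_0)\rceil$. In each class apply Lemma~\ref{lem:couple} with $\ell=1$ and $\varepsilon=\delta_0^2/s$. The coupling changes the root mean square of $\ip\varphi v$ by at most $\sqrt{24}\,\delta_0$. So, in a class of size $Q$, the mean of $\ip\varphi v^2$ is within $C\delta_0$ of $\|v\|_\mu^2$ throughout $\mathcal T$, except with probability $3e^{-\delta_0^2Q/(2s)}\le\lambda/T$. Take $\delta_0=\delta/C$ and average over the classes.
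\end{proof}

\section{Noisy measurement case}

Suppose that we observe $\tilde x(t)$ with $\|\tilde x(t)-x(t)\|_\infty\le\xi$, and that the $\varphi_l$ are $\Lambda$-Lipschitz on the $\xi$-neighbourhood of $M^N$. The errors may depend on the orbit in any way. Form $\tilde\Phi$ and $\tilde x_i$ from these observations as we formed $\Phi$ and $\bar x_i$.

\begin{coro}\label{cor:noise}
Assume (ii). Let $\epsilon\ge\xi(1+\Lambda\|c_i\|_1)$, and let $c^\star$ minimize $\|u\|_1$ subject to $\|\tilde\Phi u-\tilde x_i\|_2\le\epsilon$. Then $\|c^\star-c_i\|_\infty\le C\epsilon$ on the set given by Theorem~\ref{thm:fixed}. Under the second part of Theorem~\ref{thm:unif}, $\|c^\star-c_i\|_2\le C\epsilon$ on the set given there.
\end{coro}
\begin{proof}
We have $\|(\tilde\Phi-\Phi)v\|_2\le\Lambda\xi\|v\|_1$ and $\|\tilde x_i-\bar x_i\|_2\le\xi$. So $c_i$ is feasible and $\|c^\star\|_1\le\|c_i\|_1$. Hence $\|\Phi(c^\star-c_i)\|_2\le2\epsilon+2\Lambda\xi\|c_i\|_1\le4\epsilon$, and the two theorems apply.
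\end{proof}

The corresponding threshold in \cite[Theorem 7]{PRS} contains $mN\|c_i\|_\infty$, where ours has $\|c_i\|_1\le s\|c_i\|_\infty$.

\section{The bounds cannot be improved}

\subsection{A class of coupled expanding maps}\label{sec:ex}

On $X=(\R/\mathbb Z)^N$ consider
\[
F_i(x)=3x_i+\sum_jA_{ij}g_{ij}(x_j)\pmod 1 .
\]
Suppose that the graph is acyclic, and that the $g_{ij}$ are trigonometric polynomials of degree at most $r$ and mean zero with $\sum_jA_{ij}\|g_{ij}'\|_\infty\le1$. The coupling term is at most $1/4$ in absolute value, so it can be read from $x_i(t+1)-3x_i(t)$. We let $c_i$ be its coefficient vector. The library consists of $\sqrt2\cos2\pi kx_j$ and $\sqrt2\sin2\pi kx_j$, for $k\in[r]$, and their products at two distinct nodes.

After reordering the nodes, $DF$ is triangular with determinant $3^N$. So Lebesgue measure is invariant and $G=I$. The lift of $F$ expands supremum distances by a factor of at least $2$. The transfer operator is the uniform average over inverse branches, so it halves Lipschitz constants. Thus (i), (iii-b) and (iv) hold with constants depending only on $r$, for all network sizes and degrees.

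\subsection{Lower bounds}

\begin{propo}\label{prop:sharp}
The following examples satisfy (i) and (iv) with absolute constants.
\begin{enumerate}
\item Let $N$ be large and $64\ln\ln N\le s\le N^{1/3}$. There is a network as in Section~\ref{sec:ex}, with $r=1$, for which EBP fails with probability at least $1/2$ whenever $n\le s\ln N/400$.
\item Let $m$ and $s$ be powers of $2$ with $(\log_2m)^{12}\le s\le\sqrt m$. There is a system satisfying (iii-b) with absolute constants such that, if $n\le c\,s\ln s\ln m$, then $\ker\Phi$ contains a nonzero $s$-sparse vector with probability tending to $1$ as $m\to\infty$. Here $c>0$ is absolute.
\item Let $0<\beta<1$ and let $m=s$ be even. There is a system satisfying the covariance bound of (iii-a) with $\kappa_t=2t^{-\beta}$, and a fixed nonzero vector that lies in $\ker\Phi$ with probability at least $1/4$ whenever $n\le s^{1/\beta}/2$.
\end{enumerate}
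\end{propo}
\begin{proof}
1. Let the only edges go from the nodes $1,\dots,s$ to node $N$, each with coupling $(2\pi s)^{-1}\cos2\pi x_j$. The other nodes evolve independently by $x\mapsto3x$. Put
\[
a(x)=(\cos2\pi3^tx)_{0\le t<n},\qquad b=\sum_{j\le s}a(x_j),\qquad J=\{s+1,\dots,N-1\},
\]
where $x_j=x_j(0)$. It suffices to find $v\in\R^J$ with $\sum_{j\in J}v_ja(x_j)=b$ and $\|v\|_1<s$.

By Markov's and Hoeffding's inequalities, $\|b\|_2^2\le5ns$ and $\|b\|_\infty\le s/4$ with probability at least $0.9-2ne^{-s/32}=0.9-o(1)$. Fix such a $b$ and form the Riesz product
\[
P(x)=\prod_{t<n}\Big(1+\frac{4b_t}s\cos2\pi3^tx\Big)\ge0 .
\]
Balanced ternary expansions are unique, so
\[
\int P=1,\qquad\int Pa=\frac{2b}s,\qquad\int P^2=\prod_t\Big(1+\frac{8b_t^2}{s^2}\Big)\le e^{40n/s}\le N^{1/10}.
\]
Let $v_j'=sP(x_j)/(2|J|)$ and $d=b-\sum_{j\in J}v_j'a(x_j)$. Then $\E\|v'\|_1=s/2$ and $\E d=0$. The variance of $\|v'\|_1$ and the mean of $\|d\|_2^2$ are both at most $s^2nN^{1/10}/|J|=o(s^2)$.

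The matrix $W=|J|^{-1}\sum_{j\in J}a(x_j)a(x_j)^\top$ has mean $I/2$. Its mean square Frobenius deviation is at most $n^2/|J|=o(1)$. So, with probability $1-o(1)$, the correction $v_j''=\ip{a(x_j)}{W^{-1}d}/|J|$ is defined and satisfies
\[
\sum_{j\in J}v_j''a(x_j)=d,\qquad\|v''\|_1\le\ip d{W^{-1}d}^{1/2}=o(s).
\]
Take $v=v'+v''$.

2. Write $m=2^d$. Let $F$ be the shift on $(\mathbb F_2^d)^{\{0,1,\dots\}}$, with the uniform measure and the metric $2^{-\min\{t:\,x_t\ne x_t'\}}$. Take as library the Walsh characters of $x_0$. Then $G=I$, and (iii-b) holds with $\Lambda=2$, $K_0=1$ and $\gamma=\ln2$. The rows of $\sqrt n\,\Phi$ are independent uniform rows of the Hadamard matrix.

By \cite[Theorem 3.1]{BLLMR}, in our range of $s$, keeping each row independently with probability at most $c'(s/m)\ln s\ln(m/s)$ leaves a nonzero $s$-sparse vector in the kernel with probability $1-o(1)$. By monotonicity we may take $n=\lfloor c\,s\ln s\ln m\rfloor$. A Poisson number of draws with mean $2n$ keeps each row independently with probability at most $2n/m$, and exceeds $n$ with probability $1-o(1)$. The claim follows with $c=c'/4$.

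3. Put $T=s^{1/\beta}$. Let $Z_t$ be the stationary chain on $\{0,1\}$ that is resampled uniformly with probability $1/T$ at each step. Given this chain, draw $a_t\in\{\pm1\}^s$ independently as follows. If $Z_t=0$, then $a_t$ is uniform among vectors with sum zero. If $Z_t=1$, then $a_t$ is the all-ones vector $\mathbf 1$ with probability $1/(s-1)$, and is uniform otherwise. Let $F$ be the shift on the paths of $(Z_t,a_t)$, and take the coordinates of $a_0$ as library.

For $k\ne l$, the conditional mean of $a_{0,k}a_{0,l}$ is $-1/(s-1)$ if $Z_0=0$ and $1/(s-1)$ if $Z_0=1$. So $G=I$. By reversibility, the covariance bound holds with
\[
\frac{(1-1/T)^t}{s-1}\le2T^{-\beta}e^{-t/T}\le2t^{-\beta}.
\]
If $n\le T/2$, then $Z_0=\dots=Z_{n-1}=0$ with probability at least $1/4$. In that case $\Phi\mathbf 1=0$.
\end{proof}

\section{Conclusions}

One orbit of a mixing network is, up to constants, as useful for sparse reconstruction as the same number of independent samples in the worst case. The required length is linear in the degree and logarithmic in the network size, and the invariant measure need not be close to a product.

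Three limitations remain. First, we do not know whether the two-sided RIP holds at length $O(s\ln s\ln m)$. Second, our example for the factor $\ln s$ in Theorem~\ref{thm:unif} uses Walsh functions. For pairwise polynomial libraries we only know the lower bound of order $s\ln(m/s)$ that holds for every matrix \cite[Chapter 10]{FR}. Third, as in \cite{PRS}, decay of correlations against $L^1$ observables is an assumption, and we have not verified it for the coupled logistic maps simulated there.

\end{document}
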